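\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\VOA}{\textsc{Verify-OA}}
\newcommand{\VUOA}{\textsc{Verify-UOA}}
\newcommand{\VSOA}{\textsc{Verify-SOA}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\coNP}{\textsf{coNP}}
\newcommand{\collapse}{\ensuremath{\mathsf{NP}\subseteq\mathsf{coNP/poly}}}

\begin{document}

\title{A Short Proof of the Parameterized Classification for Verifying Multi-Layered Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Verifying Multi-Layered Assignments}
\institute{}
\maketitle

\begin{abstract}
In a multi-layered assignment problem, agents rank items under several criteria, called layers. Steindl and Zehavi defined three notions of optimality for this setting and classified the parameterized complexity of verifying them. We give a short proof of their classification. One graph search solves all three problems in time $\OO^*(2^r)$, where $r$ is the number of allocated items. For the two problems that concern only trades among at most $k$ agents, the same search also runs in time $\OO^*(\min\{d,n\}^k)$, where $d$ bounds the length of a preference list and $n$ is the number of agents. This search replaces three separate algorithms, a zeta transform and a Hamiltonicity subroutine. The kernel lower bounds, which hold unless \collapse, follow from two small constructions and no longer depend on Drucker's theorem on AND-compositions. The proofs also close three gaps in the arXiv version of the original work.
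\end{abstract}

\section{Introduction}

Allocating indivisible items to agents who rank them is a basic task in computational social choice. When each agent has one preference list, it is easy to verify that an assignment is pareto optimal. No agent may prefer an unallocated item to its own, and no group may gain by passing its items around a \emph{trading cycle} (see, e.g., \cite{ACMM}).

Agents often judge items by several criteria, each of which gives a \emph{layer} of preference lists. Chen et al.~\cite{CNS} studied stable marriage in such a model, and Steindl and Zehavi~\cite{SZ20} studied the search for an assignment that is pareto optimal in many layers. In~\cite{SZ}, Steindl and Zehavi turned to verification. They ask whether every group of $k$ agents is unable to trade in at least $\alpha$ of the $\ell$ layers. Three readings of this question give the problems \VOA, \VUOA\ and \VSOA. Their main result is the classification in Table~\ref{tab}, whose central algorithmic statement is that all three problems can be solved in time $\OO^*(2^r)$.

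The original work is the closest to ours, and we know of no other proof of the classification. Our theorem numbers for it, and our comments on its proofs, refer to the arXiv version only. A related problem, finding a vertex set that has a Hamiltonian path in many layers of an undirected graph, was shown to be \textsf{W[1]}-hard by Bredereck et al.~\cite{BKKMNS}.

\begin{table}[t]
\centering\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|l|c|c}
Parameter & Result & Here & In \cite{SZ}\\
\hline
$r+\ell$ & polynomial kernel & T.~\ref{thm:kernel} & T.~1\\
$r$ & time $\OO^*(2^r)$ & T.~\ref{thm:main} & T.~2\\
$k$ & time $\OO^*(n^k)$ $(\dagger)$ & T.~\ref{thm:main} & T.~3\\
$k+d$ & time $\OO^*(d^k)$ $(\dagger)$ & T.~\ref{thm:main} & T.~4\\
$k+\ell$ & \textsf{coW[1]}-hard & T.~\ref{thm:w1} & T.~5\\
$(n-k)+\ell+d$ & \textsf{para-coNP}-hard & T.~\ref{thm:conp} & T.~6\\
$n+m+\alpha$ & no polynomial kernel $(\ddagger)$ & T.~\ref{thm:nokernel} & T.~7\\
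$n+m+(\ell-\alpha)$ & no polynomial kernel $(\ddagger)$ & T.~\ref{thm:nokernel} & T.~7
\end{tabular}
\smallskip
\caption{The classification, for $n$ agents, $m$ items, $r$ allocated items and lists of length at most $d$. Results marked $(\dagger)$ are for \VOA\ and \VUOA; the others are for all three problems. Results marked $(\ddagger)$ hold unless \collapse.}
\label{tab}
\end{table}

\smallskip
\noindent\textbf{Our Contributions.}
We prove all seven theorems of~\cite{SZ} without using any statement from that paper. We view an instance as a list of digraphs on one vertex set, and ask which vertex sets span a cycle in many of them. Each lower bound is then proved for the three problems together.

\smallskip
\noindent\textbf{Fixed-Parameter Tractability.}
The original proof has three algorithms. The first fills path tables and, for \VSOA, passes them through the fast zeta transform~\cite{BHKK}. The other two enumerate groups or cycles and test each one for Hamiltonicity in every layer. We instead list the relevant sets of each layer once and count repetitions. The listing is a graph search on the states of Bellman~\cite{Bellman} and Held and Karp~\cite{HK}, which also index the tables of~\cite{SZ}. Because only reachable states are visited, the three running times are just different ways to count them. The transform is replaced by the standard step of deleting one element at a time. Our \textsf{coW[1]}-hardness proof keeps the idea from~\cite{SZ} of one layer per pair of colors, and adds one vertex that makes it valid for \VSOA.

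\smallskip
\noindent\textbf{Kernelization.}
The polynomial kernel is that of~\cite{SZ}. For $n+m+\alpha$, the original lower bound is an AND-composition, and so rests on the deep theorem of Drucker~\cite{Drucker}. We replace it with a direct reduction from \textsc{CNF-SAT}. For $n+m+(\ell-\alpha)$, the original proof gives two compositions, one of which splices a binary identifier into each input graph and is analyzed in four claims. Identifiers are a standard device~\cite{DLS}. We attach one to \emph{every} vertex, so that each cyclic vertex set is a Cartesian product from which the identifier can be read.

\smallskip
\noindent\textbf{\coNP-Hardness.}
This reduction is the one in~\cite{SZ}. We include it because it takes only a few lines and is needed for the composition.

\section{Preliminaries}

We write $[t]=\{1,\dots,t\}$, and $\OO^*$ hides factors polynomial in the input size. Digraphs have no loops, and cycles are directed and simple.

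\subsection{Assignment Problems}

An instance has $n$ agents, $m$ items, $\ell$ layers, integers $k\in[n]$ and $\alpha\in[\ell]$, and an assignment $p$. In each layer, each agent strictly ranks a subset of at most $d$ items, where $d\ge1$. The assignment gives each agent at most one item, which appears in its lists, and gives no item twice. Receiving nothing is ranked last. The number of allocated items is $r\le\min\{n,m\}$; it is called $\mathrm{\#alloc}$ in~\cite{SZ}.

A \emph{trading cycle} in a layer is a cyclic sequence of at least two distinct agents, each of whom holds an item and, in that layer, prefers the item of the next agent. An agent has a \emph{self loop} in a layer if it prefers an unallocated item there to what it receives. The \emph{loop condition} states that every agent is free of self loops in at least $\alpha$ layers.

\begin{definition}[\cite{SZ}]
The three problems ask whether the following holds.
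\begin{itemize}
\item \VOA: for every set $K$ of exactly $k$ agents, there are at least $\alpha$ layers in which $K$ is not the agent set of a trading cycle.
\item \VUOA: the same, for every set $K$ of at most $k$ agents.
\item \VSOA: for every set $K$ of exactly $k$ agents, there are at least $\alpha$ layers in which no trading cycle contains $K$.
\end{itemize}
In addition, \VUOA\ always requires the loop condition, and the other two problems require it when $k=1$.
\end{definition}

\subsection{Parameterized Complexity}

A \emph{polynomial compression} is a polynomial-time reduction, to an arbitrary language, whose output size is polynomial in the parameter. It is a \emph{polynomial kernel} if the target is the problem itself. A problem has a polynomial compression if and only if its complement does. A problem is \textsf{coW[1]}-hard if its complement is \textsf{W[1]}-hard, and \textsf{para-coNP}-hard if it is \coNP-hard when the parameter is bounded by a constant.

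The lower bounds use the \NP-hardness of \textsc{CNF-SAT} and three standard results. The third is the OR-cross-composition theorem, in the form that we need.

\begin{proposition}[\cite{FHRV}]\label{prop:clique}
Deciding whether a graph with vertices colored by $[q]$ has a clique with exactly one vertex of each color is \textsf{W[1]}-hard with respect to $q$.
\end{proposition}

\begin{proposition}[\cite{Plesnik}]\label{prop:ham}
\textsc{Hamiltonian Cycle} is \NP-hard on digraphs of out-degree at most two.
\end{proposition}

\begin{proposition}[\cite{FS,BJK}]\label{prop:or}
Let $L$ be an \NP-hard problem on graphs or formulas, and let $Q$ be a parameterized problem. Suppose that a polynomial-time algorithm turns any instances $x_1,\dots,x_t$ of $L$ with the same number of vertices or variables into one instance of $Q$. Suppose that its parameter is polynomial in $\max_j|x_j|+\log t$, and that it is a Yes-instance exactly when some $x_j$ is. Then $Q$ has no polynomial compression, unless \collapse.
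\end{proposition}

It is well known that Proposition~\ref{prop:or} applies to \textsc{CNF-SAT} parameterized by the number of variables. Indeed, take formulas $\varphi_1,\dots,\varphi_t$ on the same variables, repeating one so that $t$ is a power of two. Add $\log_2t$ variables that encode an index in $[t]$. Extend every clause of $\varphi_j$ by the $\log_2t$ literals whose disjunction says that the index is not $j$. The conjunction of all these clauses is satisfiable exactly when some $\varphi_j$ is.

\section{Properties of the Concepts of Optimality}

In this section, we translate the problems into the language of digraphs. Let $V$ be the set of the $r$ agents who hold an item. The digraph $D_i$ on $V$ has an arc $(u,v)$ when $u$ prefers $p(v)$ to $p(u)$ in layer $i$. Its out-degrees are at most $\min\{d,n\}$, and its cycles are the trading cycles of layer $i$. A set is \emph{cyclic} in a digraph if it is the vertex set of a cycle. Put $\beta=\ell-\alpha+1$. A \emph{conflict} is a set $K\subseteq V$ such that:
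\begin{itemize}
\item for \VOA, $|K|=k$ and $K$ is cyclic in at least $\beta$ layers;
\item for \VUOA, $|K|\le k$ and $K$ is cyclic in at least $\beta$ layers;
\item for \VSOA, $|K|=k$ and $K$ lies in a cyclic set in at least $\beta$ layers.
\end{itemize}
By definition, the answer is No exactly when there is a conflict, or the loop condition is required and fails. The loop condition can be read off the lists in polynomial time. Hence the problems are in \coNP, since a conflict is certified by $\beta$ cycles. Also, \VUOA\ is solvable in polynomial time when $\alpha=\ell$: then $\beta=1$, and it suffices to compute a shortest cycle in each $D_i$.

Conversely, any digraphs $D_1,\dots,D_\ell$ on a set $V$ come from an instance. Make each vertex an agent with its own item. In layer $i$, let it list the items of its out-neighbors in $D_i$, followed by its own. This instance has $n=m=r=|V|$ and no self loops, and its lists have length at most one more than the largest out-degree. We will therefore specify instances by their digraphs, $k$ and $\alpha$.

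Call such an instance \emph{tight} if no cycle has more than $k$ vertices, and every set that is cyclic in at least $\beta$ layers has exactly $k$ vertices.

\begin{lemma}\label{lem:tight}
For each of the three problems, a tight instance is a No-instance if and only if some set is cyclic in at least $\beta$ layers.
\end{lemma}
\begin{proof}
Such a set has size $k$, so it is a conflict for each problem. Conversely, every conflict is such a set, because a set of size $k$ that lies in a cyclic set must be equal to it.\qed
\end{proof}

\section{Fixed-Parameter Tractability}

In this section, we give the kernel, the algorithm, and the hardness result for $k+\ell$.

\begin{theorem}\label{thm:kernel}
\VOA, \VUOA\ and \VSOA\ have kernels with $\OO(\ell r^2)$ list entries.
\end{theorem}
\begin{proof}
If the loop condition is required and fails, answer No. Otherwise, answer Yes if $r=0$, or if $k>r$ and the problem is \VOA\ or \VSOA. In all other cases, output the instance specified by $D_1,\dots,D_\ell$, $\min\{k,r\}$ and $\alpha$. It has the same conflicts and no self loops, and it consists of $\ell r$ lists of length at most $r$.\qed
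\end{proof}

\begin{theorem}\label{thm:main}
\VOA, \VUOA\ and \VSOA\ can be solved in time $\OO^*(2^r)$. Moreover, \VOA\ and \VUOA\ can be solved in time $\OO^*(\min\{d,n\}^k)$.
\end{theorem}
\begin{proof}
Check the loop condition if it is required; it remains to look for a conflict. Let $h=r$ for \VSOA, and $h=k$ otherwise. For each layer $i$, start from the \emph{states} $(s,s,\emptyset)$, $s\in V$, and collect all states reachable by the rule
\[
(s,u,X)\longrightarrow(s,v,X\cup\{v\})
\quad\text{if $(u,v)$ is an arc of $D_i$, $v\notin X$ and $|X|<h$.}
\]
By induction on $|X|$, the state $(s,u,X)$ is collected exactly when $D_i$ has a walk $s=v_0,v_1,\dots,v_j=u$ with $j\le h$, in which $v_1,\dots,v_j$ are distinct and form $X$. For $u=s$ and $X\neq\emptyset$, this describes a cycle with vertex set $X$. Thus we obtain the family $\mathcal F_i$ of all cyclic sets of $D_i$ of size at most $h$. For \VSOA, continue the search from these sets with the rule
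\[
X\longrightarrow X\setminus\{v\}\quad\text{if $v\in X$,}
\]
so that $\mathcal F_i$ becomes the family of all subsets of cyclic sets.

A conflict is now a set of size $k$ (at most $k$ for \VUOA) that belongs to at least $\beta$ of the families $\mathcal F_1,\dots,\mathcal F_\ell$. We detect one by sorting the members of all the families together.

Keep the collected states and sets in a search tree, and expand each only once. Each has at most $r$ successors, so the running time is their number times a polynomial. In each layer there are at most $r^22^r$ states and $2^r$ sets, which gives the first bound. For \VOA\ and \VUOA, only the first rule is used, and each collected state is determined by a walk with at most $k$ arcs. There are at most $r(k+1)\min\{d,n\}^k$ such walks, which gives the second bound.\qed
\end{proof}

\begin{corollary}
The three problems are \textsf{FPT} with respect to each of $r$, $n$ and $m$. \VOA\ and \VUOA\ are also \textsf{XP} with respect to $k$, and \textsf{FPT} with respect to $k+d$.
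\end{corollary}

\begin{remark}
The algorithm for $k+d$ in \cite[Theorem~4]{SZ} spends $\OO^*(2^k)$ time on each of $\OO^*(d^k)$ cycles, so its analysis yields $\OO^*((2d)^k)$. Theorem~\ref{thm:main} attains the bound $\OO^*(d^k)$ stated there.
\end{remark}

\begin{theorem}\label{thm:w1}
\VOA, \VUOA\ and \VSOA\ are \textsf{coW[1]}-hard with respect to $k+\ell$.
\end{theorem}
\begin{proof}
Take a graph as in Proposition~\ref{prop:clique}, where we may assume that every color is used. Add a vertex adjacent to all others, with the new color $k=q+1$. This does not change the answer. For each pair $a<b$ of colors, fix a cyclic order of $[k]$ in which $b$ immediately follows $a$. The layer $D_{ab}$ has an arc $(u,v)$ when $uv$ is an edge and the color of $v$ immediately follows that of $u$. Set $\alpha=1$, so that $\beta=\ell=\binom k2$.

A cycle runs through the colors in cyclic order, and so uses them equally often. Only one vertex has color $k$, so every cycle has exactly one vertex of each color, and the instance is tight. A clique with one vertex of each color is cyclic in every layer. Conversely, if $K$ is cyclic in every layer, then its cycle in $D_{ab}$ shows that its vertices of colors $a$ and $b$ are adjacent, so $K$ is such a clique. Lemma~\ref{lem:tight} completes the proof.\qed
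\end{proof}

\begin{remark}
Without the added vertex, a cycle may go around the colors several times. This affects the proof of \cite[Theorem~5]{SZ} for \VSOA, which reduces from multicolored independent set. The complement of a $6$-cycle colored $1,2,3,1,2,3$ has no such set, yet every layer built from it there has a cycle through all six agents.
\end{remark}

\section{\coNP-Hardness}

In this section and the next, $C$ denotes the cycle $1\to2\to\dots\to N\to1$, where $N\geq2$. Its only cyclic set is $[N]$.

\begin{theorem}\label{thm:conp}
\VOA, \VUOA\ and \VSOA\ are \coNP-hard when $k=n$, $\alpha=1$, $d=3$ and $\ell=1$ ($\ell=2$ for \VUOA).
\end{theorem}
\begin{proof}
Let $G$ be a digraph on $[N]$ of out-degree at most two, and set $k=N$ and $\alpha=1$. Use the single layer $G$ for \VOA\ and \VSOA, and the layers $G$ and $C$ for \VUOA. In each case the only possible conflict is $[N]$, and it is a conflict exactly when $G$ is Hamiltonian. The lists have length at most three. Apply Proposition~\ref{prop:ham}.\qed
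\end{proof}

\begin{corollary}
The three problems are \textsf{para-coNP}-hard with respect to $(n-k)+\ell+d$, and with respect to $\alpha$.
\end{corollary}

\section{Non-Existence of Polynomial Kernels}

In this section, we show that $\ell$ cannot be replaced by $\alpha$ or by $\ell-\alpha$ in Theorem~\ref{thm:kernel}, unless \collapse.

\begin{theorem}\label{thm:nokernel}
Unless \collapse, none of \VOA, \VUOA\ and \VSOA\ has a polynomial kernel with respect to $n+m+\alpha$, or with respect to $n+m+(\ell-\alpha)$.
\end{theorem}
\begin{proof}
\textbf{The parameter $n+m+\alpha$.}
Let $\varphi$ be a CNF formula with $N\ge1$ variables, and let $U$ be the set of their $2N$ literals. Let $\mathcal S$ consist of the clauses and the $N$ pairs $\{x,\overline x\}$. Identify a truth assignment with its set of true literals. Then the satisfying assignments are exactly the sets of at most $N$ literals that meet every member of $\mathcal S$.

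Let $Y$ be a set of $N$ new vertices. For each $S\in\mathcal S$ and $y\in Y$, create a layer $D_{S,y}$ on $U\cup Y$. It has all arcs between $U$ and $Y$ in both directions, except those from $y$ to $U\setminus S$. Set $k=2N$ and $\alpha=1$, so that $\beta=\ell$. Cycles alternate between $U$ and $Y$, so they have at most $k$ vertices.

If $X$ is a satisfying assignment, then $X\cup Y$ is cyclic in every $D_{S,y}$: go from $y$ to a literal of $X\cap S$, and then alternate arbitrarily. Conversely, let $K$ be cyclic in every layer. Then $K$ contains some $y\in Y$, and $|K\cap U|=|K\cap Y|\le N$. For each $S\in\mathcal S$, the successor of $y$ on the cycle in $D_{S,y}$ lies in $K\cap S$. So $K\cap U$ is a satisfying assignment, and $|K|=2N$.

The instance is therefore tight, and by Lemma~\ref{lem:tight} it is a No-instance exactly when $\varphi$ is satisfiable. Since $n+m+\alpha=6N+1$, a polynomial kernel would give a polynomial compression of \textsc{CNF-SAT} with respect to the number of variables. As noted after Proposition~\ref{prop:or}, this implies \collapse.

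\smallskip
\noindent\textbf{The parameter $n+m+(\ell-\alpha)$.}
Let $G_1,\dots,G_t$ be digraphs on $[N]$, and let $h=\lceil\log_2t\rceil+1$. Choose distinct $h$-element sets $T_1,\dots,T_t\subseteq[2h]$; taking one element from each of $h$ disjoint pairs already gives $2^h\ge t$ choices.

For a digraph $H$ on $[N]$, define $H\langle j\rangle$ on $[N]\times[2h]$ as follows. Replace each vertex $v$ by a directed path with vertex set $\{v\}\times T_j$. Each arc $(u,v)$ becomes an arc from the end of the path of $u$ to the start of the path of $v$. All other vertices are isolated. A cycle that meets one of these paths traverses all of it. Hence the cyclic sets of $H\langle j\rangle$ are exactly the products $X\times T_j$ with $X$ cyclic in $H$.

Take the $2t$ layers $G_j\langle j\rangle$ and $C\langle j\rangle$ for $j\in[t]$. Set $k=Nh$ and $\alpha=\ell-1$, so that $\beta=2$. No cycle has more than $k$ vertices. A nonempty product $X\times T_j$ determines $j$. So a set is cyclic in two layers exactly when, for some $j$, it is cyclic in both $G_j\langle j\rangle$ and $C\langle j\rangle$. This means that it equals $[N]\times T_j$ and that $G_j$ is Hamiltonian.

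The instance is therefore tight, and by Lemma~\ref{lem:tight} it is a No-instance exactly when some $G_j$ is Hamiltonian. Since $n+m+(\ell-\alpha)=4Nh+1$, Proposition~\ref{prop:or} applies to the complement of each problem.\qed
\end{proof}

As $r$ and $k+d$ are at most $n+m$, we obtain the following.

\begin{corollary}
Unless \collapse, none of the three problems has a polynomial kernel with respect to $r$, or with respect to $k+d$.
\end{corollary}

\begin{remark}
In the last composition of \cite[Theorem~7]{SZ}, which treats \VUOA, only cycles through one distinguished vertex carry the identifier. Two copies of a non-Hamiltonian digraph with a cycle avoiding that vertex then create a conflict. In the product construction, every cycle carries the identifier.
\end{remark}

\section{Conclusion and Future Research}

The classification of Steindl and Zehavi follows from one graph search, a direct kernel and four short reductions.

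The second bound of Theorem~\ref{thm:main} does not extend to \VSOA\ unless $\mathsf P=\mathsf{NP}$. Deciding whether a digraph has a cycle through two given vertices $s$ and $t$ is \NP-hard~\cite{FHW}. It remains so for out-degree at most two, since the arcs leaving a vertex can be replaced by a binary out-tree. Take this digraph and the $2$-cycle on $\{s,t\}$ as the layers, with $k=2$ and $\alpha=1$. The only possible conflict is $\{s,t\}$, and it is one exactly when the desired cycle exists. So \VSOA\ is \coNP-hard already for $k=\ell=2$ and $d=3$.

We have not addressed the question from~\cite{SZ} of whether time $\OO^*((2-\varepsilon)^r)$ is possible. Recent preprints report such algorithms, and even faster ones, for directed Hamiltonicity~\cite{KK,KKN}. That problem asks whether one given set is cyclic, whereas a conflict is an unknown set shared by many layers. It would be interesting to know whether those methods carry over.

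\begin{thebibliography}{99}

\bibitem{ACMM} Abraham, D.J., Cechl\'arov\'a, K., Manlove, D.F., Mehlhorn, K.: Pareto optimality in house allocation problems. In: ISAAC 2004, pp. 3--15 (2004)

\bibitem{Bellman} Bellman, R.: Dynamic programming treatment of the travelling salesman problem. J. ACM \textbf{9}(1), 61--63 (1962)

\bibitem{BHKK} Bj\"orklund, A., Husfeldt, T., Kaski, P., Koivisto, M.: Fourier meets M\"obius: fast subset convolution. In: STOC 2007, pp. 67--74 (2007)

\bibitem{BJK} Bodlaender, H.L., Jansen, B.M.P., Kratsch, S.: Kernelization lower bounds by cross-composition. SIAM J. Discrete Math. \textbf{28}(1), 277--305 (2014)

\bibitem{BKKMNS} Bredereck, R., Komusiewicz, C., Kratsch, S., Molter, H., Niedermeier, R., Sorge, M.: Assessing the computational complexity of multi-layer subgraph detection. arXiv:1604.07724 (2016)

\bibitem{CNS} Chen, J., Niedermeier, R., Skowron, P.: Stable marriage with multi-modal preferences. In: EC 2018, pp. 269--286 (2018)

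\bibitem{DLS} Dom, M., Lokshtanov, D., Saurabh, S.: Kernelization lower bounds through colors and IDs. ACM Trans. Algorithms \textbf{11}(2), Article 13 (2014)

\bibitem{Drucker} Drucker, A.: New limits to classical and quantum instance compression. SIAM J. Comput. \textbf{44}(5), 1443--1479 (2015)

\bibitem{FHRV} Fellows, M.R., Hermelin, D., Rosamond, F., Vialette, S.: On the parameterized complexity of multiple-interval graph problems. Theor. Comput. Sci. \textbf{410}(1), 53--61 (2009)

\bibitem{FS} Fortnow, L., Santhanam, R.: Infeasibility of instance compression and succinct PCPs for NP. J. Comput. Syst. Sci. \textbf{77}(1), 91--106 (2011)

\bibitem{FHW} Fortune, S., Hopcroft, J., Wyllie, J.: The directed subgraph homeomorphism problem. Theor. Comput. Sci. \textbf{10}(2), 111--121 (1980)

\bibitem{HK} Held, M., Karp, R.M.: A dynamic programming approach to sequencing problems. J. Soc. Ind. Appl. Math. \textbf{10}(1), 196--210 (1962)

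\bibitem{KK} Koana, T., Kumabe, S.: Breaking the $2^n$ barrier for directed Hamiltonicity. arXiv:2609.39062 (2026)

\bibitem{KKN} Koana, T., Kumabe, S., Nederlof, J.: Subexponential-time algorithms for $k$-set cover and Hamiltonicity via containers. arXiv:2612.05927 (2026)

\bibitem{Plesnik} Plesn\'{\i}k, J.: The NP-completeness of the Hamiltonian cycle problem in planar digraphs with degree bound two. Inf. Process. Lett. \textbf{8}(4), 199--201 (1979)

\bibitem{SZ20} Steindl, B., Zehavi, M.: Parameterized analysis of assignment under multiple preferences. arXiv:2004.00655 (2020)

\bibitem{SZ} Steindl, B., Zehavi, M.: Verification of multi-layered assignment problems. arXiv:2105.10434 (2021)

\end{thebibliography}
\end{document}
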